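\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\func}[1]{\ensuremath{\textsf{#1}}}
\newcommand{\var}[1]{\ensuremath{\mathit{#1}}}
\newcommand{\LB}{\func{LB}}
\newcommand{\UB}{\func{UB}}
\newcommand{\EX}{\func{EX}}
\newcommand{\lo}{\var{lo}}
\newcommand{\hi}{\var{hi}}
\newcommand{\TTW}{\textsc{NegamaxTTW}}
\newcommand{\TTM}{\textsc{NegamaxTTM}}

\begin{document}
\title{A Tight Correctness Criterion for Minimax Algorithms with Window Narrowing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Tight Correctness Criterion for Minimax Algorithms}
\institute{}
\maketitle

\begin{abstract}
A depth-limited game search that reuses deeper results from a transposition table need not return the minimax value at its nominal depth. Wesselink, Huizing and van de Wetering proposed to justify its result by a witness, an expansion of the truncated game tree. They verified one negamax variant against this criterion, refuted it for Marsland's window-narrowing variant, and asked for a criterion for the latter and for extensions to MTD($f$) and SSS*. We answer both questions for finite acyclic turn-based games with integer evaluations. Our criterion requires a result inside the search window to lie between the least and the greatest witness value. We prove it, given sound table entries, for a search scheme that includes both variants, principal variation search, quiescence search, and MTD($f$) and null-window SSS* stopped when their bounds meet or cross. Such a result is the exact value of a witness in which at most one leaf is adjusted. If moves are stored with lower bounds, the selected move is optimal in an unadjusted witness. At positive depth and non-terminal nodes, the criterion is the strongest possible for Marsland's algorithm in the original table model. Finally, on a family of games with $n$ nodes, Marsland's algorithm makes $O(\log n)$ calls, while every algorithm that returns a witness value needs $\Omega(n)$ evaluations in the worst case. The proofs are not mechanized.
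\end{abstract}

\section{Introduction}
Alpha-beta search on a fixed game tree has a simple specification: a result inside the search window is the minimax value, and any other result bounds it. This goes back to Knuth and Moore~\cite{KnuthM75} and, for the fail-soft version, to Fishburn~\cite{Fishburn83}. Principal variation search~\cite{MarslandC82,Reinefeld83} and MTD($f$)~\cite{PlaatSPB96} obtain the minimax value by combining the results of several searches, and Plaat et al.~\cite{PlaatSPB96} showed that Stockman's SSS*~\cite{Stockman79} can be written in the same way. Machine-checked proofs of alpha-beta search have been given in Isabelle by Nipkow~\cite{Nipkow24}, including a depth-unlimited version with a transposition table~\cite{NipkowBook}, and in Agda by Escard\'o and Oliva~\cite{EscardoO26}.

Once a depth-limited search accepts table entries from deeper searches, its bounds no longer refer to one tree, and a lower bound may exceed an upper bound. Practitioners know this as search inconsistency; van Horssen~\cite{Horssen19} discusses it in connection with move selection in MTD($f$). The work closest to ours is that of Wesselink, Huizing and van de Wetering~\cite{WHW25}. They call a result correct if some expansion of the truncated tree, a \emph{witness}, justifies it. They prove in Dafny that this holds for \TTW, which uses stored bounds only for immediate cutoffs. It fails for \TTM, a version of Marsland's algorithm~\cite{Marsland86}, which also uses them to narrow the window. They leave open whether \TTM{} has a useful correctness criterion, and how to treat MTD($f$) and SSS*.

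In this paper we let a lower bound and an upper bound have separate witnesses. The resulting \emph{interval criterion} holds for a general search scheme, and the theorem of~\cite{WHW25} is recovered for executions in which no exact result is inferred from two bounds. We then determine what the relaxation gives up, and show that it cannot be avoided, either by a sharper analysis of \TTM{} or by an inexpensive repair.

Several ingredients are known. Expansions and the table model come from~\cite{WHW25}, and our examples develop the counterexample given there. Backing up pessimistic and optimistic values is the basis of Berliner's B*~\cite{Berliner79} and Ibaraki's framework~\cite{Ibaraki86}. On a fixed tree, the two kinds of bounds are certified separately by solution trees~\cite{Stockman79,BruinPP94}. Playing the move of the last search that failed high is established practice for MTD($f$); our contribution there is a proof of what this rule guarantees.

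\section{Definitions}\label{sec:definitions}
A game is a finite directed acyclic graph. Each node $u$ has an integer evaluation $u.\var{eval}$, a color $u.\var{color}$, which is $1$ for the maximizer and $-1$ for the minimizer, and an ordered list of children of the opposite color. A \emph{move} is a position in this list, and we name it after its child. A node without children is \emph{terminal}. We write $e(u)=u.\var{color}\cdot u.\var{eval}$. The symbol $\infty$ denotes an integer larger than every $|e(u)|$, and all values are integers in $[-\infty,\infty]$.

The \emph{value} of a tree is its negamax value. It is $e(u)$ for a single node $u$, and otherwise the maximum of the negated values of the subtrees at the children of the root. A move is \emph{optimal} in the tree if it attains this maximum. Multiplying the value by the color of the root gives $\func{minimax}$ of the tree.

Unfold the game below $u$ into a tree, with $u$ at level $0$. An \emph{expansion} of $(u,d)$, for $d\ge0$, is a subtree containing the root in which every node at a level less than $d$ keeps all its children, and every other node keeps all or none~\cite{WHW25}. Let $V(u,d)$ be the set of values of these expansions, and put
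\[
 L(u,d)=\min V(u,d),\qquad U(u,d)=\max V(u,d).
\]

\subsection{Alpha-beta Results}
A \emph{window} is a pair $(\alpha,\beta)$ with $\alpha<\beta$. We define $\func{flag}(x,\alpha,\beta)$ to be $\UB$ (upper bound) if $x\le\alpha$, $\LB$ (lower bound) if $x\ge\beta$, and $\EX$ (exact) otherwise. A \emph{claim} is a pair $(x,\varphi)$ of a value and a flag. It is \emph{witnessed} for $(u,d)$ if
\begin{equation}\label{eq:witnessed}
\begin{cases}
 x\ge L(u,d) & \text{when } \varphi=\UB,\\
 x\in V(u,d) & \text{when } \varphi=\EX,\\
 x\le U(u,d) & \text{when } \varphi=\LB.
\end{cases}
\end{equation}
A result $x$ is \emph{witness-correct} for $(u,\alpha,\beta,d)$ if $(x,\func{flag}(x,\alpha,\beta))$ is witnessed for $(u,d)$. This is the predicate \func{is-negamax-tt-result} of~\cite{WHW25}: the three cases say that some expansion has value at most, equal to, or at least $x$.

\subsection{Transposition Tables}
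A table is a set of entries $(u,x,\varphi,d,m)$. Such an entry records the claim $(x,\varphi)$ for $(u,d)$, together with a move $m$ or the placeholder $\bot$. The valid entries of~\cite{WHW25} are those whose claim is witnessed. As in that paper, an \emph{environment} may change the table during the search. We call an entry \emph{external} if it is present at the start of a call or is inserted by the environment. Our correctness theorems put conditions on external entries only, so they allow every replacement policy. The conditions are vacuous if the table starts empty and the environment only deletes entries.

\section{Algorithm Pseudocode}\label{sec:algorithms}
Algorithm~\ref{alg:search} is a nondeterministic search scheme. The function \textsc{Scan} is the fail-soft loop over the children of a node. The function \textsc{Search} collects claims about a node until its two bounds meet or cross. To exclude endless self-calls, a call started by a Re-search step may take only Lookup and Scan steps in its own loop.

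\begin{algorithm}[t]
\small
\caption{The search scheme. Both functions take a node, a window and a depth, and return a value and a move.}
\label{alg:search}
\begin{algorithmic}[1]
\Function{Search}{$u,\alpha,\beta,d$}
 \State $\lo:=\alpha$; $\hi:=\beta$; $\var{best}:=\bot$
 \While{$\lo<\hi$}
  \State obtain $(x,\varphi,m)$ by one of the following steps:
  \State \quad \textbf{Lookup:} read an entry $(u,x,\varphi,d',m)$ with $d'\ge d$
  \State \qquad that will change $\lo$ or $\hi$ below
  \State \quad \textbf{Scan:} choose a window $(a,b)$ with $a<\hi$ and $b>\lo$
  \State \qquad $(x,m):=\textsc{Scan}(u,a,b,d)$; $\varphi:=\func{flag}(x,a,b)$
  \State \qquad optionally store $(u,x,\varphi,d,m)$
  \State \quad \textbf{Re-search:} choose a window $(a,b)$ with $a<\hi$ and $b>\lo$
  \State \qquad $(x,m):=\textsc{Search}(u,a,b,d)$; $\varphi:=\func{flag}(x,a,b)$
  \If{$\varphi\ne\UB\land x>\lo$} $\lo:=x$; $\var{best}:=m$ \EndIf
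  \If{$\varphi\ne\LB\land x<\hi$} $\hi:=x$ \EndIf
 \EndWhile
 \State \Return $(x,\var{best})$
\EndFunction
\Statex
\Function{Scan}{$u,a,b,d$}
 \State $m:=\bot$
 \If{$d=0$ or $u$ is terminal}
  \State $x:=e(u)$; $C:=$ any subset of the children, in any order
 \Else
  \State $x:=-\infty$; $C:=$ all children, in any order
 \EndIf
 \For{$c\in C$}
  \If{$x\ge b$} \textbf{break} \EndIf
  \State $y:=-\bigl(\text{value of }\textsc{Search}(c,-b,-\max(a,x),\max(d-1,0))\bigr)$
  \If{$y>x$} $x:=y$; $m:=c$ \EndIf
 \EndFor
 \State \Return $(x,m)$
\EndFunction
\end{algorithmic}
\end{algorithm}

A nonempty choice of $C$ at depth $0$ is \emph{quiescence search}: the player may accept the static evaluation or try selected moves, such as captures. We say that a call of \textsc{Search} ends in a \emph{crossing} if its result satisfies $\alpha<x<\beta$ although the last flag $\varphi$ is not $\EX$. The caller then treats as exact a value that was obtained as a bound.

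The following algorithms are instances of the scheme. Unless stated otherwise, they visit children in list order and use no quiescence search. The move fields do not influence their control flow.

\paragraph{\TTW~\cite{WHW25}.}
The table holds at most one entry per node. A call takes a Lookup step if that step ends the loop. Otherwise it takes one Scan step with window $(\alpha,\beta)$, which always ends the loop. The result of the Scan overwrites the entry for $u$, unless $d=0$ or $u$ is terminal. No call ends in a crossing.

\paragraph{\TTM~\cite{Marsland86,WHW25}.}
A call takes a Lookup step whenever one is available at its start. If the loop continues, it takes one Scan step with the narrowed window $(\lo,\hi)$, which ends the loop. Results are stored as in \TTW, except that a deeper entry is kept.

\paragraph{MTD($f$) and SSS*~\cite{PlaatSPB96,PlaatSPB15}.}
The outermost call has window $(-\infty,\infty)$ and takes only Re-search steps, each running \TTW{} with a null window $(\gamma-1,\gamma)$. If $g$ is the previous result, initially the guess $f$, then $\gamma=g+1$ when $g=\lo$, and $\gamma=g$ otherwise. After each step $g\in\{\lo,\hi\}$, so $\lo<\gamma\le\hi$ and the window is permitted. We stop when $\lo\ge\hi$, rather than on equality as in~\cite{PlaatSPB15}, because the bounds can pass each other. By SSS* and DUAL* we always mean the null-window formulations MTD($\infty$) and MTD($-\infty$).

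\paragraph{Principal variation search~\cite{MarslandC82,Reinefeld83}.}
Calls behave as in \TTW, except that a call on a child other than the first begins with a Re-search step with window $(\beta-1,\beta)$. If the loop continues, a second Re-search step uses either $(\lo,\hi)$ or $(\alpha,\beta)$. With the latter choice no call ends in a crossing.

\section{Verification}\label{sec:verification}

\subsection{Correctness of Search with Window Narrowing}
We call a claim $(x,\varphi)$ \emph{sound} for $(u,d)$ if
\begin{equation}\label{eq:sound}
 \bigl(\varphi\ne\UB\Rightarrow x\le U(u,d)\bigr)\;\land\;
 \bigl(\varphi\ne\LB\Rightarrow x\ge L(u,d)\bigr),
\end{equation}
and an entry sound if its claim is. A result $x$ is \emph{interval-correct} for $(u,\alpha,\beta,d)$ if $(x,\func{flag}(x,\alpha,\beta))$ is sound, that is, if
\begin{equation}\label{eq:interval}
 \bigl(x>\alpha\Rightarrow x\le U(u,d)\bigr)\;\land\;
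 \bigl(x<\beta\Rightarrow x\ge L(u,d)\bigr).
\end{equation}
For bounds, (\ref{eq:sound}) agrees with (\ref{eq:witnessed}). For exact claims it replaces $V(u,d)$ by the smallest interval containing it. With the full window $(-\infty,\infty)$, condition (\ref{eq:interval}) is equivalent to $L(u,d)\le x\le U(u,d)$. If no path from $u$ is longer than $d$, then $L(u,d)=U(u,d)$ and (\ref{eq:interval}) is the classical fail-soft postcondition.

The following lemma lets us reason about numbers instead of assembling witnesses during the search.

\begin{lemma}\label{lem:rec}
If $d'\ge d$, then $V(u,d')\subseteq V(u,d)$. If $d=0$ or $u$ is terminal, then $e(u)\in V(u,d)$. Otherwise, with $c$ ranging over the children of $u$,
\begin{gather}
 L(u,d)=\max_c\,\bigl(-U(c,d-1)\bigr),\qquad
 U(u,d)=\max_c\,\bigl(-L(c,d-1)\bigr),\label{eq:LU}\\
 V(u,d)=\{x\ge L(u,d)\mid -x\in V(c,d-1)\text{ for some }c\}.\label{eq:V}
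\end{gather}
\end{lemma}
\begin{proof}
The first two statements follow from the definition of an expansion. In the remaining case, an expansion of $(u,d)$ consists of independently chosen expansions of the pairs $(c,d-1)$. If these have values $y_c$, its value is $\max_c(-y_c)$. This is least when every $y_c=U(c,d-1)$ and greatest when every $y_c=L(c,d-1)$, which gives (\ref{eq:LU}). The inclusion $\subseteq$ in (\ref{eq:V}) follows as well. Conversely, let $x\ge L(u,d)$ and $-x\in V(c,d-1)$. Choose $y_c=-x$, and $y_{c'}=U(c',d-1)$ for all other moves $c'$. By (\ref{eq:LU}) the resulting value is $x$. \qed
\end{proof}
In particular, a claim that is sound or witnessed for $(u,d')$ has the same property for $(u,d)$ whenever $d\le d'$.

\subsection{Verification of the Search Scheme}
We first treat the loop over the children. For non-terminal $u$ and $d\ge1$, a move $m$ \emph{supports} $x$ at $(u,d)$ if $x\le-L(m,d-1)$.

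\begin{lemma}\label{lem:scan}
Suppose that $\textsc{Scan}(u,a,b,d)$ returns $(x,m)$ and that its calls of \textsc{Search} return interval-correct values.
\begin{enumerate}
\item[(a)] The value $x$ is interval-correct for $(u,a,b,d)$.
\item[(b)] If $u$ is non-terminal, $d\ge1$ and $x>a$, then $m$ supports $x$.
\item[(c)] If those calls return witness-correct values and quiescence search is not used, then $x$ is witness-correct.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d^-=\max(d-1,0)$. For a searched child $c$, let $a_c$ be the value of $\max(a,x)$ just before its search, and let $y_c$ be the value assigned to $y$. The break test ensures $a_c<b$, so the child receives a window. Condition (\ref{eq:interval}) for the child reads
\begin{equation}\label{eq:child}
 y_c>a_c\Rightarrow y_c\le-L(c,d^-),\qquad
 y_c<b\Rightarrow y_c\ge-U(c,d^-).
\end{equation}
From now on $x$ and $m$ denote the returned values. If $m\ne\bot$, then $y_m=x$, and $y_m$ exceeds the running maximum before the search of $m$. If also $x>a$, then $y_m>a_m$. Hence
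\begin{equation}\label{eq:support}
 m\ne\bot\ \land\ x>a\ \Rightarrow\ x\le-L(m,d^-).
\end{equation}

Let $u$ be non-terminal and $d\ge1$. If $x>a$, then $x>-\infty$, so $m\ne\bot$. Now (\ref{eq:support}) gives (b), and with (\ref{eq:LU}) it gives $x\le U(u,d)$. If $x<b$, then every child was searched and $y_c\le x<b$. By (\ref{eq:child}) we have $x\ge-U(c,d-1)$ for all $c$, so $x\ge L(u,d)$. This proves (a). For (c) only the case $a<x<b$ remains. Then $a_m<y_m<b$, so $-x\in V(m,d-1)$, and (\ref{eq:V}) gives $x\in V(u,d)$.

Now let $d=0$ or let $u$ be terminal. If $m=\bot$, which is always so without quiescence search, then $x=e(u)\in V(u,d)$ and $x$ is witness-correct. Otherwise $d=0$, the node $u$ is non-terminal, and $x\ge e(u)\ge L(u,0)$. If $x>a$, then (\ref{eq:support}) and Lemma~\ref{lem:rec} give $x\le-L(m,0)\le U(u,1)\le U(u,0)$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
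Consider any execution of $\textsc{Search}(u,\alpha,\beta,d)$.
\begin{enumerate}
\item[(a)] If all external entries are sound, then the execution terminates, stores only sound entries, and returns an interval-correct value.
\item[(b)] If all external entries are witnessed, quiescence search is not used, and no call ends in a crossing, then it stores only witnessed entries and returns a witness-correct value.
\end{enumerate}
\end{theorem}
\begin{proof}
We use induction on the length of the longest path from $u$. For each $u$ we first treat the calls started by a Re-search step, and then the other calls. The induction hypothesis thus covers every call of \textsc{Search} made by the call under consideration, directly or through \textsc{Scan}.

(a) We show that the table stays sound and that the loop maintains
\begin{equation}\label{eq:inv}
 \bigl(\lo=\alpha\ \lor\ \lo\le U(u,d)\bigr)\;\land\;
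 \bigl(\hi=\beta\ \lor\ \hi\ge L(u,d)\bigr).
\end{equation}
This holds initially. Each step terminates and yields a claim that is sound for $(u,d)$. For a Lookup this follows from Lemma~\ref{lem:rec}, for a Scan from the induction hypothesis and Lemma~\ref{lem:scan}(a), and for a Re-search from the induction hypothesis. Hence every stored entry is sound, and by (\ref{eq:sound}) the updates preserve (\ref{eq:inv}).

Each iteration raises $\lo$ or lowers $\hi$. For a Lookup this is required by the algorithm. In the other steps, $\varphi=\LB$ gives $x\ge b>\lo$, and $\varphi=\UB$ gives $x\le a<\hi$. If $\varphi=\EX$, then $x>\lo$ or $x<\hi$, because $\lo<\hi$. So the loop ends after at least one and at most $\beta-\alpha$ iterations.

On exit we have
\begin{equation}\label{eq:exit}
 \hi\le x\le\lo.
\end{equation}
If the last flag is $\EX$, the two updates ensure this. If it is $\LB$, the last iteration set $\lo=x$, and the exit condition gives $\hi\le x$. The case $\UB$ is symmetric.

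If $x>\alpha$, then $\lo>\alpha$ by (\ref{eq:exit}), so $x\le\lo\le U(u,d)$ by (\ref{eq:inv}). If $x<\beta$, then $\hi<\beta$, so $x\ge\hi\ge L(u,d)$. This is (\ref{eq:interval}).

(b) The same induction, with Lemma~\ref{lem:scan}(c), shows that every step yields a witnessed claim, and hence that all stored entries are witnessed. If $\alpha<x<\beta$, the last flag is $\EX$ by assumption, so $x\in V(u,d)$. For other $x$ the two criteria agree, and (a) applies. \qed
\end{proof}

Part (a) applies to every algorithm of Section~\ref{sec:algorithms}, with any move ordering and with or without quiescence search. Part (b) contains the theorem of~\cite{WHW25} on \TTW, and extends it to principal variation search whose second Re-search uses $(\alpha,\beta)$.

\subsection{Witnesses for Values and Moves}
Criterion (\ref{eq:interval}) refers to two expansions, which may be very different. We now replace them by a single tree. For a non-terminal node $z$, let $e_1(z)=\max_c(-e(c))$ be its value after one move of lookahead. A \emph{near-witness} of $(u,d)$ is an expansion in which at most one leaf is adjusted. That leaf must be an occurrence of a non-terminal node $z$, and its value $e(z)$ is replaced by an integer between $e(z)$ and $e_1(z)$, inclusive.

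\begin{theorem}\label{thm:leaf}
The values of the near-witnesses of $(u,d)$ are exactly the integers in $[L(u,d),U(u,d)]$. Moreover, suppose that $|e(z)-e_1(z)|\le\delta$, where $\delta\ge0$, for all non-terminal $z$ reachable from $u$ by a path of length at least $d$. Then each of these integers is within $\lfloor\delta/2\rfloor$ of an element of $V(u,d)$.
\end{theorem}
\begin{proof}
Let $E$ be an expansion with a leaf $z$ that is non-terminal in the game. Attaching all children of $z$ as leaves gives another expansion $E'$; call $E$ and $E'$ adjacent. Let $F(s)$ be the value of $E$ when this leaf is given value $s$. Then $E$ and $E'$ have values $F(e(z))$ and $F(e_1(z))$. The function $F$ is a composition of negations and maxima with integer constants. It is therefore monotone, and $|F(s+1)-F(s)|\le1$. As $s$ runs from $e(z)$ to $e_1(z)$, the number $F(s)$ thus takes exactly the integer values between those of $E$ and $E'$. In particular, every near-witness has its value in $[L(u,d),U(u,d)]$.

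Every expansion can be built from the depth-$d$ truncation by expanding one leaf at a time. So a sequence of adjacent expansions leads from one of value $L(u,d)$ to one of value $U(u,d)$. Let $x$ be an integer between these values. If $x\in V(u,d)$, there is nothing to prove. Otherwise $x$ lies between the values of two adjacent expansions in the sequence, and is the value of a near-witness by the first paragraph. Under the additional hypothesis those two values differ by at most $\delta$, so one of them is within $\lfloor\delta/2\rfloor$ of $x$. \qed
\end{proof}

The effects of crossings therefore do not accumulate: one adjusted leaf accounts for all of them, whatever the search depth. For $\delta\le1$ the interval criterion and the witness criterion coincide.

For the selected move, no adjustment is needed. Call an entry $(u,x,\varphi,d,m)$ \emph{supported} if $m$ supports $x$ at $(u,d)$ whenever $u$ is non-terminal, $d\ge1$ and $\varphi\ne\UB$.

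\begin{theorem}\label{thm:move}
Let all external entries be sound and supported. Then \textsc{Search} stores only supported entries. If $u$ is non-terminal, $d\ge1$, and $\textsc{Search}(u,\alpha,\beta,d)$ returns $(x,m)$ with $\alpha<x<\beta$, then
\begin{enumerate}
\item[(a)] $m$ is optimal in some expansion of $(u,d)$, and
\item[(b)] $m$ is optimal in some near-witness of $(u,d)$ of value $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
Stored entries are supported by Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:scan}(b). For non-terminal $u$ and $d\ge1$ we show, by the induction of Theorem~\ref{thm:main}, that the returned move supports any result $x>\alpha$. By (\ref{eq:exit}) it suffices that $\var{best}$ supports $\lo$ whenever $\lo>\alpha$. These variables are updated together, from a step with $\varphi\ne\UB$. In a Scan the move supports the value by Lemma~\ref{lem:scan}(b), and in a Re-search by the induction hypothesis. In a Lookup it does so because $-L(c,d'-1)\le-L(c,d-1)$ for every child $c$ and $d'\ge d$.

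Now let $\alpha<x<\beta$. By the above, Theorem~\ref{thm:main}(a) and (\ref{eq:LU}),
\[
 -U(c,d-1)\le x\le-L(m,d-1)\qquad\text{for every move } c.
\]
Below each move $c\ne m$ choose an expansion of value $U(c,d-1)$. For (a), choose one of value $L(m,d-1)$ below $m$. For (b), the displayed inequality with $c=m$ and Theorem~\ref{thm:leaf} provide a near-witness of $(m,d-1)$ of value $-x$. In both cases $m$ attains the maximum at the root. \qed
\end{proof}

\subsection{Execution on a Family of Counterexamples}\label{sec:examples}
Our negative results use a parametrized form of the counterexample of~\cite{WHW25}, in which a node $v$ is reached first by a short path and then by a longer one. Fix $h\ge0$, put $d=h+6$, and take disjoint trees $X$, $Y$ and $Z$. The root $r$ is a maximizer, $\ell$ is terminal, and the child lists are
\[
\begin{array}{llll}
 r:[p,q_1],\quad & p:[\ell,v],\quad & v:[w,Y],\quad & w:[Z,X],\\
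 q_1:[q_2], & q_2:[q_3], & q_3:[v].
\end{array}
\]
Thus $v$ and the roots of $X$ and $Z$ are maximizers, while $w$ and the root of $Y$ are minimizers. We impose three conditions.
\begin{enumerate}
\item The tree $X$ has height at most $h$, and $Y$ has height at most $h+1$. The leftmost path $z_0,z_1,\dots$ of $Z$ has at least $h+2$ edges, and $z_0,\dots,z_{h-1}$ have one child each.
\item Minimizers in $X$ and $Z$, and maximizers in $Y$, have at most one child.
\item Let $s$ and $t'$ be the evaluations of the leftmost leaves of $Y$ and $X$, and let $t=z_{h+2}.\var{eval}$. Then $z_h.\var{eval}\le s\le t\le t'$. The evaluation $\mu$ of $\ell$ is smaller than all others.
\end{enumerate}
We also use a minimizer $\bar r$ with the single child $r$.

\begin{lemma}\label{lem:example}
Under these conditions $V(\bar r,d+1)=-V(r,d)$, and
\begin{equation}\label{eq:example}
 V(r,d)=\bigl\{\max\bigl(\min(\zeta,\func{minimax}(X)),\func{minimax}(Y)\bigr)
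 \bigm|\zeta\in V(z_0,h)\bigr\}.
\end{equation}
From an empty table and without interference by the environment, \TTM{} with the full window and DUAL* return $s$ on $(r,d)$, and SSS* returns $-s$ on $(\bar r,d+1)$. Each run makes $O(h+1)$ calls.
\end{lemma}
\begin{proof}
The first identity holds because $r$ is the only child of $\bar r$. In the rest of the proof, values, windows and flags are given from the maximizer's viewpoint. A maximizer then stops scanning at a value $\ge\beta$, and a minimizer at a value $\le\alpha$.

In every expansion $p$ has value $\mu$, so the value of $r$ is that of the occurrence of $v$ at level $4$. Below this occurrence, $z_0$ is at level $6$, and $X$ and $Y$ are included in full by Condition~1. This gives (\ref{eq:example}). The runs contain two kinds of scans of $v$.

\emph{Deep scan.} Suppose that $v$ is reached at level $2$ with $\beta\le\mu$, and that there are no entries at or below $v$. Every value encountered exceeds $\beta$, so every maximizer stops after its first child. By Condition~2 the search follows the leftmost path of $Z$ to $z_{h+2}$, where the depth is exhausted, and then the leftmost path of $X$. Both $w$ and $v$ return $\min(t,t')=t$. The lower bound $t$ is stored for $v,w,z_0,\dots,z_{h+1}$, and $Y$ is not visited.

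\emph{Shallow scan.} Suppose that $v$ is later scanned at level $4$ with $\alpha=t$. The stored lower bounds $t$ neither narrow this window nor cause a cutoff. The search descends to $z_h$, where the depth is exhausted. The value $z_h.\var{eval}\le\alpha$ is passed up to $w$, which stops. In $Y$ the leftmost leaf gives $s\le\alpha$, so every minimizer above it stops after its first child. Hence $v$ returns $\max(z_h.\var{eval},s)=s$.

\emph{\TTM.} After reading $\ell$, the node $p$ starts a deep scan with window $(-\infty,\mu)$, and then returns $\mu$. The node $v$ is next reached with window $(\mu,\infty)$, which its entry narrows to $(t,\infty)$. A shallow scan follows, and $r$ returns $s$.

\emph{DUAL*.} The first window is $(-\infty,-\infty+1)$. The node $p$ reads $\ell$, starts a deep scan and returns $\mu$, after which $r$ stops. Both store the lower bound $\mu$. The second window is $(\mu,\mu+1)$, in which these entries cause no cutoff. Now $p$ stops after $\ell$ and stores the upper bound $\mu$. At level $4$ the entry of $v$ answers $t$, and $q_3,q_2,q_1,r$ store the lower bound $t$. The third window is $(t,t+1)$. The entry of $p$ answers $\mu$, the lower bounds $t$ cause no cutoff, and a shallow scan gives $s$. Then $\hi=s\le t=\lo$, and the result is $s$.

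\emph{SSS*.} Seen from the maximizer, the run on $\bar r$ uses the same three windows. The entries stored for $\bar r$ in the first two rounds are the lower bounds $\mu$ and $t$, which cause no cutoff in the following round. The run below $\bar r$ is therefore that of DUAL*, and the negamax result is $-s$.

Each run consists of one deep scan, one shallow scan and a bounded number of other calls. \qed
\end{proof}

In~\cite{WHW25}, nodes with identical subtrees share a table entry. This convention does not affect the games below if their unspecified evaluations are chosen fresh, pairwise distinct and larger than $\mu$. Distinct non-terminal nodes then have distinct subtrees, and the three algorithms store no entries for terminal nodes.

The construction also shows why Theorem~\ref{thm:move} needs the move that belongs to $\lo$. Take $h=0$, let $Z$ be a path with evaluations $1,1,3$, let $X$ be a leaf with evaluation $3$, and give $Y$ two leaves with evaluations $2,0$. The second call of \TTM{} on $v$ obtains its result $2$ from $Y$. Yet in every expansion of $(v,2)$ the move to $Y$ is worth $0$ and the move to $w$ is worth at least $1$. Algorithm~\ref{alg:search} returns the stored move $w$.

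\subsection{Differences between the Two Criteria}
We first show that no point of the interval can be excluded.

\begin{theorem}\label{thm:tight}
\begin{enumerate}
\item[(a)] Let $u$ be non-terminal and $d\ge1$, and let the external entries range over all witnessed entries. Then the possible results of $\textsc{NegamaxTTM}(u,\alpha,\beta,d)$ are exactly the interval-correct values. For every $f$, the possible results of MTD($f$) on $(u,d)$ are exactly the integers in $[L(u,d),U(u,d)]$.
\item[(b)] Let $W$ be a finite nonempty set of integers, and let $x$ be an integer with $\min W\le x\le\max W$. For each of \TTM{} with the full window, DUAL* and SSS*, there is a game and a pair $(u,d)$ with $V(u,d)=W$ on which the algorithm returns $x$, from an empty table and without interference.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Witnessed entries are sound, so Theorem~\ref{thm:main}(a) excludes all other results. Let $x$ be interval-correct. If $x\le\alpha$ or $x\ge\beta$, the entry for $(u,d)$ with claim $(x,\func{flag}(x,\alpha,\beta))$ is witnessed, and \TTM{} returns it at once. Otherwise $L(u,d)\le x\le U(u,d)$. Let the table $T$ hold the claim $(x,\LB)$ for $(u,d)$ and the claim $(-x,\LB)$ for $(c,d-1)$, for every child $c$. These claims are witnessed, the latter by (\ref{eq:LU}). \TTM{} narrows its window to $(x,\beta)$. Every child receives the window $(-\beta,-x)$ and returns $-x$ from the table, so the result is $x$.

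For MTD($f$), let $L(u,d)\le x\le U(u,d)$, and let the environment reset the table to $T$ before each Re-search. If $\gamma\le x$, the entry of $u$ answers $x$. If $\gamma>x$, every child receives the window $(-\gamma,-\gamma+1)$ and answers $-x$ from the table. So every Re-search returns $x$, and hence so does MTD($f$).

(b) Take $h=0$. Let $X$ be a leaf with evaluation $\max W$, and give $Y$ two leaves with evaluations $x$ and $\min W$, in this order. Let $Z$ be a path whose set of evaluations is $W$, with $z_0.\var{eval}=\min W$ and $z_2.\var{eval}=\max W$. With $\mu=\min W-1$, Conditions~1--3 hold and $s=x$. Since $V(z_0,0)=W$, equation (\ref{eq:example}) gives $V(r,6)=W$, and Lemma~\ref{lem:example} applies. For SSS*, carry out the construction for $-W$ and $-x$ and use $(\bar r,7)$. \qed
\end{proof}

By (a), every postcondition on the value of \TTM{} that is valid in the table model of~\cite{WHW25} follows from (\ref{eq:interval}), for non-terminal $u$ and $d\ge1$. By (b), no stronger guarantee in terms of $V(u,d)$ alone is available even for full-window runs from an empty table. The construction in (b), with evaluations $0,0,\delta$ on $Z$ and $x=\lfloor\delta/2\rfloor$, also shows that these algorithms attain the distance bound of Theorem~\ref{thm:leaf}.

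One might hope to make \TTM{} witness-correct by a small additional search after each crossing. The next theorem rules this out, and it applies to arbitrary algorithms.

\begin{theorem}\label{thm:separation}
For every $k\ge1$ there is a family of games on a common graph, with $\Theta(2^k)$ nodes, at most two children per node and root $r$, such that the following holds for $d=2k+6$.
\begin{enumerate}
\item[(a)] On every member, \TTM{} with the full window and DUAL* make $O(k)$ calls on $(r,d)$, from an empty table and without interference.
\item[(b)] Suppose that a randomized algorithm knows the family, reads evaluations by queries, and on every member returns an element of $V(r,d)$ with probability at least $2/3$. Then on some member it makes at least $2^k/3$ queries in expectation.
\end{enumerate}
The same holds for SSS*, with $(\bar r,d+1)$ in place of $(r,d)$.
\end{theorem}
\begin{proof}
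Take $h=2k$. The trees $X$ and $Y$ have all their leaves at level $2k$. In $X$ the non-terminal maximizers have two children and the minimizers one; in $Y$ the roles are exchanged. Each tree has $2^k$ leaves. The family consists of all ways to give the leaves of $X$ evaluations in $\{3,4\}$ and the leaves of $Y$ evaluations in $\{1,2\}$. The tree $Z$ is a path $z_0,\dots,z_{h+2}$, with a leaf of evaluation $5$ as second child of the maximizer $z_h$. The nodes $z_h,z_{h+1},z_{h+2}$ have evaluations $0,0,3$, and $\mu=-1$. All other evaluations are fixed across the family and larger than $\mu$. Conditions~1--3 hold, so Lemma~\ref{lem:example} gives (a).

We have $V(z_0,h)=\{0,5\}$, and hence, by (\ref{eq:example}),
\[
 V(r,d)=\{\func{minimax}(Y),\func{minimax}(X)\}.
\]
These two numbers are the least leaf evaluation in $Y$ and the greatest in $X$. Let $G$ be the member in which all leaves of $X$ have evaluation $3$ and all leaves of $Y$ have evaluation $2$. Let $G_{ij}$ arise from $G$ by changing leaf $i$ of $X$ to $4$ and leaf $j$ of $Y$ to $1$. Then $V(r,d)$ is $\{2,3\}$ in $G$ and $\{1,4\}$ in $G_{ij}$.

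Let $Q$ be the expected number of queries on $G$. Choose $i$ and $j$ uniformly and independently of the algorithm's random choices. The run on $G$ queries $i$ or $j$ with probability at most $Q/2^k$. If it queries neither, the run on $G_{ij}$ with the same random choices is identical. So the algorithm returns $2$ or $3$ on $G_{ij}$ with probability at least $2/3-Q/2^k$. These answers are wrong, so this probability is at most $1/3$, and $Q\ge2^k/3$. For $\bar r$ all answers are negated, and the argument is the same. \qed
\end{proof}

The lower bound applies in particular to \TTW. It concerns values only: by Theorem~\ref{thm:move}, the faster algorithms still select moves that are optimal in a witness.

\section{Results}
The first result is a correctness theorem for a whole class of depth-limited searches with transposition tables. Given sound external entries, every instance of Algorithm~\ref{alg:search} terminates and is interval-correct (Theorem~\ref{thm:main}). This covers the three algorithms left open in~\cite{WHW25}, namely \TTM, MTD($f$) and SSS*, in the forms given in Section~\ref{sec:algorithms}. The witness theorem for \TTW{} is a special case of its second part.

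The second result describes how much of the witness criterion survives. A value inside the window has a witness up to one adjusted leaf (Theorem~\ref{thm:leaf}). With supported entries, the accompanying move has a witness in the original sense (Theorem~\ref{thm:move}).

The third result shows that the relaxation is necessary. In the table model of~\cite{WHW25}, the interval criterion describes the possible results of \TTM{} and MTD($f$) exactly, at positive depth and non-terminal nodes (Theorem~\ref{thm:tight}). Insisting on a witness for the value can require exponentially more work, whichever algorithm is used (Theorem~\ref{thm:separation}).

\section{Conclusions}
Wesselink et al.\ asked whether their counterexample points to a defect of Marsland's algorithm or to the need for another specification. Our results support the second reading. The algorithm meets a precise specification, which it shares with MTD($f$), which suffices to justify the move played, and which can be much cheaper to meet than the witness criterion.

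We have not mechanized the proofs. Since $L$ and $U$ obey the recursion (\ref{eq:LU}) and the invariant (\ref{eq:inv}) mentions no trees, Theorem~\ref{thm:main}(a) is a natural candidate for verification in Dafny. Our scheme does not cover depth reductions, forward pruning within the search horizon, or evaluations that depend on the path to a position. Correctness criteria for these techniques remain to be developed.

\end{document}
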